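# Minimax ℓ_q risk in ℓ_p balls for large q

Claude

*Autonomous unpublished manuscript*

**Abstract:** For bounded $q$, Zhang (2012) approximated the minimax $\ell_q$ risk for a normal mean vector in small $\ell_p$ balls and showed that thresholding attains it. We determine how far these conclusions extend in $q$. With $\lambda$ the usual threshold level, the approximation holds uniformly over small strong and weak balls with $p\le q$ if and only if $q=o(\lambda/\sqrt{\log\lambda})$. For $q\to\infty$ at any rate, we find the exact asymptotic minimax risk in sparse $\ell_0$ balls and, for fixed $p$, in $\ell_p$ balls that hold at least one least favorable spike. Narrow transition windows are excluded when the number of spikes is bounded. In sparse $\ell_0$ balls the best soft threshold asymptotically loses a factor of at most 2, and this is sharp. For a fixed number of spikes, all separable rules cease to be asymptotically minimax as $q$ passes $0.3407\ldots\log n$.

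## 1. Introduction

Two conclusions summarize the first-order theory of estimating a sparse normal mean vector under the $\ell_q$ loss. There is a level $\lambda$ such that a coordinate $\theta_i$ contributes about $(|\theta_i|\wedge\lambda)^q$ to the minimax risk. Moreover, thresholding each observation near $\lambda$ is asymptotically minimax.

These facts go back to Donoho, Johnstone, Hoch and Stern (1992) for $\ell_0$ balls, Donoho and Johnstone (1994) for strong $\ell_p$ balls, and Johnstone (1994a) for weak balls. Zhang (2012) extended them to arbitrarily small radii and made them uniform in the parameters. His uniformity has two restrictions: $q$ is bounded, and for weak balls $q-p$ is bounded away from zero.

The sharp refinements known to us also keep $q$ bounded. They include adaptation to the ball (Abramovich et al., 2006; Jiang and Zhang, 2013) and second-order expansions for squared error, which favor hard over soft thresholding (Johnstone, 1994b; Guo, Weng and Maleki, 2022).

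A related question comes from the compound decision theory of Robbins (1951). A separable rule applies one fixed function to every observation. For squared error, and under suitable conditions on the means, the best separable rule is nearly as good as the best permutation invariant rule (Greenshtein and Ritov, 2009; Liang and Han, 2025). Zhang's theorem gives a minimax counterpart: for bounded $q$, separable rules suffice even when the vector has a single nonzero entry.

We show that the restriction on $q-p$ can be removed, while the restriction on $q$ can be relaxed only to an exact boundary. We then solve the problem beyond that boundary for the balls described in the abstract. This includes $q\asymp\log n$, where the $\ell_q$ norm becomes comparable to the maximum error. In a ball of vectors with at most $m=o(n)$ nonzero entries, where $\lambda=\sqrt{2\log(n/m)}$, three transitions occur.

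1. At $q\asymp\lambda/\sqrt{\log\lambda}$, the classical risk formula fails, and hard thresholding is no longer asymptotically minimax.
2. At $q\asymp\lambda$, soft thresholding fails at every threshold level.
3. At $q=0.3407\ldots\log n$, if $m$ is fixed, all separable rules fail, even though $m$ is known.

The last transition happens because, for large $q$, the least favorable spikes rise above the noise. They are almost always detected, and their risk comes from rare large errors. The number of spikes seen elsewhere then tells the statistician how much to shrink a given observation.

Section 2 states the results and Section 3 proves them.

Throughout, $Z\sim N(0,1)$ has density $\varphi$ and distribution function $\Phi$, and limits are taken as $n\to\infty$. We write $a\approx b$ for $a/b\to1$, $a\ll b$ for $a/b\to0$, and $a\asymp b$ when the ratio stays between positive constants. Minimum, maximum and positive part are denoted by $\wedge$, $\vee$ and $(\cdot)_+$.

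## 2. Minimax risk with a growing exponent

Let $\boldsymbol X\sim N(\boldsymbol\theta,\boldsymbol I_n)$ and $q\ge1$. The minimax risk over $\Theta\subset\mathbb R^n$ is
$$
\mathscr R=\mathscr R_{q,n}(\Theta)=\inf_{\boldsymbol\delta}\sup_{\boldsymbol\theta\in\Theta}\frac1n\sum_{i=1}^nE_{\boldsymbol\theta}|\delta_i(\boldsymbol X)-\theta_i|^q .
$$
As in Zhang (2012), no $q$-th root is taken. We write $\mathscr R^{\rm sep}$, $\mathscr R^{\rm soft}$ and $\mathscr R^{\rm hard}$ when the infimum is restricted, respectively, to separable rules, to soft thresholds $s_\tau(y)=\mathrm{sgn}(y)(|y|-\tau)_+$, and to hard thresholds $yI\{|y|>\tau\}$. The level $\tau$ is deterministic.

For $p>0$, the strong and weak $\ell_p$ balls of radius $C$ are
$$
\Big\{\boldsymbol\theta:\sum_i|\theta_i|^p\le nC^p\Big\},\qquad \Big\{\boldsymbol\theta:\max_k k|\theta|_{(k)}^p\le nC^p\Big\},
$$
where $|\theta|_{(1)}\ge\dots\ge|\theta|_{(n)}$. The $\ell_0$ ball of radius $C=m/n$, with $m$ a positive integer, consists of the vectors with at most $m$ nonzero entries.

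### 2.1. The exact risk

Let $q\to\infty$ and $\epsilon=m/n\to0$, where either $m$ is fixed or $m\to\infty$. Put $L=\log(2/\epsilon)$ and let $w>0$ solve
$$
q\sinh w+(q-1)w=L. \tag{2.1}
$$
Define
$$
x=\sqrt q\,e^{w/2},\quad z=\sqrt q\,e^{-w/2},\quad \mu=x+z,\quad \alpha=z/\mu,\quad\beta=1-\alpha,
$$
$$
\Lambda=\epsilon\,\mu\,x^{q-1}e^{-z^2/2}. \tag{2.2}
$$
Then $0<\alpha<1/2$. The number $\mu$ is approximately the height of a least favorable spike. We consider balls with room for $m$ such spikes.

**Condition B.** $\Theta$ is the $\ell_0$ ball of radius $m/n$, or a strong or weak $\ell_p$ ball with fixed $p>0$ and
$$
m\le nC^p/\mu^p\le m+\Delta .
$$
Here $\Delta=1$ if $m\to\infty$, and $\Delta<1$ is a constant if $m$ is fixed.

Given a ball with bounded $C$, one takes the largest $m\le n$ with $m\mu^p\le nC^p$. Since $\mu$ decreases in $m$, this gives $nC^p<(m+1)\mu^p$. Condition B therefore omits only balls too small for one spike and, for bounded $m$, radii just short of holding one more.

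Two constants enter the answer. With $G(v)=e^v-1-v$, let
$$
K(z)=\sup_{t\in\mathbb R}E\exp\Big\{-z^2G\Big(\frac{Z+t}{z}\Big)\Big\},\qquad
\gamma_m(\alpha)=\max_{\pi}\sum_{k=1}^m\pi_{k-1}^{\alpha}\Big(\frac{k\pi_k}{m}\Big)^{\beta},
$$
where $\pi$ ranges over probability vectors on $\{0,\dots,m\}$. Lemma 1 below shows that $K(0+)=1$, $K(\infty)=2^{-1/2}$ and $\gamma_m(\alpha)<1$. Finally, let $w_*=1.2784\ldots$ solve $w_*=1+e^{-w_*}$, and put
$$
\kappa=\frac1{w_*+\sinh w_*}=0.3407\ldots,\qquad D_n=\frac{q-\kappa\log n}{\sqrt{\log n}}.
$$

**Theorem 1.** *Let $q\to\infty$ and $m/n\to0$, with $m$ fixed or $m\to\infty$. Assume Condition B.*

*(i) $\mathscr R^{\rm sep}\approx K(z)\Lambda$.*

*(ii) If $m\to\infty$, or if $m$ is fixed and $D_n\to-\infty$, then $\mathscr R\approx K(z)\Lambda$.*

*(iii) If $m$ is fixed and $D_n\to+\infty$, then $K(z)\to2^{-1/2}$ and $\mathscr R\approx\gamma_m(\alpha)K(z)\Lambda$.*

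*(iv) If $m$ is fixed, then $\mathscr R\ge(1+o(1))\gamma_m(\alpha)K(z)\Lambda$, with no condition on $D_n$.*

No upper bound on $q$ is assumed. For $m=1$ we have $\gamma_1(\alpha)=\alpha^\alpha\beta^\beta$. Thus $\mathscr R/\mathscr R^{\rm sep}$ drops from 1 to about $0.592$ as $q$ crosses $\kappa\log n$, and it tends to $1/2$ for $q\gg\log n$. For every fixed $m$,
$$
\frac{\mathscr R}{\mathscr R^{\rm sep}}\to\gamma_m(1/2)=\frac{\xi_{m+1}}{2\sqrt m}\qquad\text{if } q\gg\log n,
$$
where $\xi_{m+1}$ is the largest zero of the Hermite polynomial of degree $m+1$ for the weight $\varphi$.

When $m$ is fixed and $D_n=O(1)$, parts (i) and (iv) determine $\mathscr R$ within a constant factor. We do not obtain the exact constant in that window.

### 2.2. Threshold estimators

In this subsection $\Theta$ is the $\ell_0$ ball of radius $\epsilon=m/n$, and $\lambda=\sqrt{2\log(1/\epsilon)}$.

**Theorem 2.** *Let $q\to\infty$ and $\epsilon\to0$.*

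*(i) $\mathscr R^{\rm soft}\approx(\alpha^\alpha\beta^\beta)^{1/2}\Lambda$, and this is attained at the level $\tau=x-z-w/(2\mu)$.*

*(ii) If $q\ll\lambda$, then $\mathscr R^{\rm hard}\approx\epsilon\lambda^q$, whereas*
$$
\mathscr R\approx\mathscr R^{\rm soft}\approx\epsilon\lambda^q\exp\Big\{-(1+o(1))\frac{q^2}{\lambda^2}\log\frac{\lambda^2}{q}\Big\}. \tag{2.3}
$$

By (2.1), $\alpha\to0$ if and only if $q\ll\lambda^2$, and in that case $x\approx\lambda$ and $z\approx q/\lambda$. Likewise, $\alpha\to1/2$ if and only if $q\gg\lambda^2$. Theorems 1 and 2 therefore give the following asymptotic ratios.

| Range of $q$ | $\mathscr R^{\rm soft}/\mathscr R^{\rm sep}$ | $\mathscr R^{\rm sep}/\mathscr R$ for fixed $m$ |
|---|---|---|
| $q\ll\lambda$ | $1$ | $1$ |
| $q/\lambda\to c\in(0,\infty)$ | $1/K(c)>1$ | $1$ |
| $\lambda\ll q\ll\lambda^2$ | $\sqrt2$ | $1$ |
| $q\asymp\lambda^2$ | $(2\alpha^\alpha\beta^\beta)^{1/2}>1$ | $1$ if $D_n\to-\infty$; $1/\gamma_m(\alpha)$ if $D_n\to\infty$ |
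| $q\gg\lambda^2$ | $1$ | $2\sqrt m/\xi_{m+1}$ |

For $m\to\infty$ the last column is replaced by 1. Soft thresholding then loses its optimality at $q\asymp\lambda$ and regains it for $q\gg\lambda^2$.

**Corollary 1.** *In $\ell_0$ balls with $1\le m=o(n)$,*
$$
\limsup_{n\to\infty}\ \sup_{q\ge1}\ \mathscr R^{\rm soft}/\mathscr R\le2 .
$$
*The supremum tends to $2$ if $m=1$, and to $\sqrt2$ if $m\to\infty$.*

### 2.3. The range of the classical approximation

For a strong or weak ball, put $\eta=C^p$ if $p>0$ and $\eta=C$ if $p=0$. With $\lambda=\sqrt{2\log(1/\eta)}$, the approximation of Zhang (2012) is
$$
r_{q,n}(\Theta)=\max_{\boldsymbol\theta\in\Theta}\frac1n\sum_{i=1}^n(|\theta_i|\wedge\lambda)^q .
$$

**Theorem 3.** *Let $1/n\le\eta_n\to0$, $\lambda_n=\sqrt{2\log(1/\eta_n)}$ and $q_n\ge1$. Let $\mathscr C_n$ consist of all pairs $(q,\Theta)$ such that $1\le q\le q_n$ and $\Theta$ is a strong ball with $0\le p\le q$, or a weak ball with $0<p\le q$, satisfying $0<\eta\le\eta_n$. Then*
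$$
\sup_{\mathscr C_n}\Big|\frac{\mathscr R_{q,n}(\Theta)}{r_{q,n}(\Theta)}-1\Big|\to0
\quad\Longleftrightarrow\quad q_n\ll\frac{\lambda_n}{\sqrt{\log\lambda_n}} .
$$

This includes weak balls with $q-p\to0$, the case left open after Theorem 2 of Zhang (2012).

## 3. Proofs

Our lower bounds use two standard devices: the sparse priors of Donoho and Johnstone (1994), and independent blocks with one spike each (see Johnstone, 2019, Chapter 8). Lemma 2 is also standard. The main estimates are Lemmas 3 and 4, which match for every rate of growth of $q$.

For Theorems 1 and 2 we may pass to subsequences. We therefore assume that $\alpha\to\alpha_0\in[0,1/2]$ and $z\to z_0\in[0,\infty]$. Write
$$
K=K(z),\qquad b=x-z,\qquad \rho=1-\alpha/\beta,\qquad A=x^qe^{-z^2/2}.
$$
Since (2.1) says that $L=(x^2-z^2)/2+(q-1)\log(x/z)$, we have
$$
xz=q,\quad z^2=\frac{q\alpha}\beta,\quad\mu^2=\frac q{\alpha\beta},\quad 2z^qe^{-x^2/2}=\alpha\Lambda,\quad\epsilon A=\beta\Lambda. \tag{3.1}
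$$
In particular, $x\to\infty$, and $\alpha_0>0$ implies $z_0=\infty$. We also have
$$
\rho\mu^2\le4L,\qquad\alpha L\to\infty,\qquad zb=\rho q\to\infty. \tag{3.2}
$$
To see this, write $L=\rho q/(2\alpha)+(q-1)w$, which gives the first inequality. If $\alpha\le1/4$, then $\rho\ge2/3$ and $\alpha L\ge q/3$. If $\alpha>1/4$, then $w\le\beta/\alpha-1\le3\rho$, so $L\le5\rho q$. Both limits follow.

**Lemma 1.** *(i) The function $K$ extends continuously to $[0,\infty]$, with $K(0)=1$ and $K(\infty)=2^{-1/2}$. For $z>0$ we have $2^{-1/2}\le K(z)<1$, and the supremum defining $K(z)$ may be restricted to $t\le0$.*

*(ii) On $(0,1/2]$, the function $\gamma_m$ is continuous and $\alpha^\alpha\beta^\beta=\gamma_1(\alpha)\le\gamma_m(\alpha)<1$. Also $\gamma_m(1/2)=\xi_{m+1}/(2\sqrt m)$. For each $\alpha$ there are finite $h_0,\dots,h_{m-1}$ such that*
$$
\alpha e^{-\beta h_k}+\beta\frac km e^{\alpha h_{k-1}}=\gamma_m(\alpha),\qquad0\le k\le m, \tag{3.3}
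$$
*where the first term is omitted for $k=m$ and the second for $k=0$.*

*Proof.* (i) Let $\chi_z(u)=\exp\{-z^2G(u/z)\}$ and $\chi_\infty(u)=e^{-u^2/2}$. These functions are continuous and unimodal, equal 1 only at $u=0$, and vanish at $\pm\infty$. Hence $K(z)<1$. Their pointwise continuity in $z\in(0,\infty]$ is therefore uniform in $u$, so $K$ is continuous there. For $u<0$ we have $\chi_z(u)\ge e^{zu}$, which gives $K(0+)=1$. The restriction to $t\le0$ follows from $\chi_z(-u)\ge\chi_z(u)$ for $u>0$.

For the lower bound, take $t=-1/(4z)$ and $W\sim N(t,1/2)$. A change of measure gives
$$
E\chi_z(Z+t)=2^{-1/2}E\exp\{(W-t)^2/2-z^2G(W/z)\}.
$$
Since $Ee^{W/z}=1$, the exponent has mean $1/4-1/4=0$. Jensen's inequality applies.

(ii) Let $Q(\pi)$ be the sum defining $\gamma_m$. It is jointly continuous in $(\alpha,\pi)$, so $\gamma_m$ is continuous. The choice $\pi_{m-1}=\alpha$, $\pi_m=\beta$ gives $Q\ge\alpha^\alpha\beta^\beta$, and it is optimal for $m=1$. Hölder's inequality gives $Q(\pi)\le(1-\pi_m)^\alpha(\sum k\pi_k/m)^\beta<1$.

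For $\alpha=1/2$, the quantity $2\sqrt m\,Q$ is the quadratic form, in $(\sqrt{\pi_k})$, of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt m$. This matrix has a nonnegative top eigenvector. By the three-term recurrence, its characteristic polynomial is the Hermite polynomial of degree $m+1$.

A maximizer $\pi$ has no zero entry. Otherwise, moving mass $t$ to a zero entry next to a positive one gains order $t^\alpha$ or $t^\beta$ and loses $O(t)$. As $Q$ is homogeneous of degree one, all its partial derivatives at $\pi$ equal $\gamma_m$. This is (3.3) with $e^{-h_k}=(k+1)\pi_{k+1}/(m\pi_k)$. □

**Lemma 2.** *Let $Z_j$ be independent standard normal variables. If $c\ge0$ and $\sqrt{2\log N}-c\to\infty$, then $N^{-1}\sum_{j\le N}e^{cZ_j-c^2/2}\to1$ in probability.*

*Proof.* Let $T=(c+\sqrt{2\log N})/2$. The terms with $Z_j>T$ contribute expectation $\Phi(c-T)\to0$. The remaining part has mean tending to 1 and variance at most $e^{cT-c^2/2}/N\le e^{T^2/2}/N\to0$. □

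For a scalar rule $\delta$, put $R(\theta,\delta)=E|\delta(\theta+Z)-\theta|^q$. Define
$$
B_\nu(a_0,a_1)=\inf_\delta\Big\{a_0R(0,\delta)+a_1\epsilon\,\frac{R(\nu,\delta)+R(-\nu,\delta)}2\Big\}.
$$

**Lemma 3.** *For each $\zeta>0$ there is a fixed $t\le0$ such that, with $\nu=\mu+t$ and any fixed $a_0,a_1>0$,*
$$
B_\nu(a_0,a_1)\ge(K-\zeta+o(1))\,a_0^\alpha a_1^\beta\,\Lambda .
$$

*Proof.* Put $q'=q-1$ and $e^{-h}=a_1/a_0$. For $A_0,A_1>0$,
$$
\min_a\{A_0|a|^q+A_1|\nu-a|^q\}=\nu^qA_1\{1+(A_1/A_0)^{1/q'}\}^{-q'} .
$$
At an observation $x+u>0$, discard the contribution of $-\nu$. Apply the identity with $A_0=\varphi(x+u)$ and $A_1=e^{-L-h}\varphi(x+u-\nu)$. Then $A_1/A_0=(\alpha e^v/\beta)^{q'}$, where
$$
q'v=\mu u+t(u-z)-t^2/2-h .
$$
Treating negative observations symmetrically, we obtain
$$
B_\nu(a_0,a_1)\ge a_1\Lambda\,(1+t/\mu)^qe^{-zt}\int_{-x}^\infty e^{zu}(\beta+\alpha e^v)^{-q'}\varphi(u-t)\,du . \tag{3.4}
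$$

Take $t=0$ if $z_0=\infty$. Otherwise $\alpha_0=0$, and $t$ is chosen below. In both cases $(1+t/\mu)^qe^{-zt}\to1$, because $q/\mu=\beta z$. Also, for fixed $u$,
$$
e^{zu}(\beta+\alpha e^v)^{-q'}=e^{\alpha h-q'\psi(v)+o(1)},\qquad\psi(v)=\log(\beta+\alpha e^v)-\alpha v .
$$
Since $a_1e^{\alpha h}=a_0^\alpha a_1^\beta$, it remains to apply Fatou's lemma in (3.4). There are three cases.

- If $z_0=\infty$, then $v\to0$ and $\psi''\approx\alpha\beta$ between 0 and $v$. Hence $q'\psi(v)\to u^2/2$, and $Ee^{-Z^2/2}=K(\infty)$.
- If $0<z_0<\infty$, then $v\to u/z_0$ and $q'\alpha\to z_0^2$. Hence $q'\psi(v)\to z_0^2G(u/z_0)$. Choose $t\le0$ with $E\chi_{z_0}(Z+t)\ge K(z_0)-\zeta$.
- If $z_0=0$ and $u<0$, then $v<0$ eventually, so $e^{zu}(\beta+\alpha e^v)^{-q'}\ge e^{zu}\to1$. Choose $t\le 0$ with $\Phi(-t)\ge1-\zeta$. □

The matching estimator is a soft threshold with a small curved correction. For constants $M>0$ and $h\in\mathbb R$, define
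$$
g(u)=\min\{\rho zG(u/z),\,M/z\},\qquad f(u)=z+u+g(u),
$$
$$
\delta_h(y)=\mathrm{sgn}(y)\,f(|y|-x-h/\mu)_+ .
$$
The parameter $h$ trades risk at zero against risk at a spike.

**Lemma 4.** *Fix $M>0$, $h\in\mathbb R$ and $p\ge0$. Let $0<d\le\mu/2$ satisfy $\rho d(d\wedge z)\to\infty$. Then, uniformly in $\theta$,*
$$
R(\theta,\delta_h)\le\Lambda\{\alpha Ke^{-\beta h}+o(1)\}
+Ae^{\alpha h}\Big[K\,I\{|\theta|>\mu-d\}+(e^{-M}+o(1))\Big(1\wedge\frac{4|\theta|}\mu\Big)^{p+1}\Big].
$$
*The condition on $d$ holds for $d=c\mu$ with fixed $0<c\le1/2$.*

*Proof.* The last assertion follows from $\mu^2\ge z\mu\ge q$ and (3.2).

Put $\sigma=h/\mu$. By (3.2), $M/z\le b+\sigma$ eventually. Then $|\delta_h(y)|\le|y|$ and $f(y-x-\sigma)\le y$. Consequently, for all real $y$,
$$
f(y-x-\sigma)\le\delta_h(y)\le f(y-x-\sigma)_+ .
$$
By symmetry, let $\theta\ge0$. Splitting the error by its sign, and using that $\delta_h$ is odd, gives
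$$
R(\theta,\delta_h)\le U(\theta)+\min\{V(\theta),\ \theta^q+U(-\theta)\}, \tag{3.5}
$$
where
$$
U(t)=E\{f(t+Z-x-\sigma)-t\}_+^q,\qquad V(\theta)=E\{\theta-f(\theta+Z-x-\sigma)\}_+^q .
$$

*Step 1: the risk at zero.* Let $U_0(s)=Ef(Z-x-s)_+^q$. By (3.1),
$$
2U_0(s)=\alpha\Lambda e^{-xs}\int\{f(u)_+e^{-u/z}/z\}^q\varphi(u+s)\,du . \tag{3.6}
$$
We have $f(u)/z\le e^{u/z}-(\alpha/\beta)G(u/z)$. The $q$-th power in (3.6) is therefore at most $\exp\{-z^2e^{-u/z}G(u/z)\}$. This bound is at most 1, and it tends to $e^{-u^2/2}$ if $z_0=\infty$. Since either $\alpha_0=0$ or $z_0=\infty$,
$$
2U_0(s)\le\Lambda\{\alpha Ke^{-\beta h}+o(1)\}\qquad\text{whenever }\mu s\to h . \tag{3.7}
$$

*Step 2: small and moderate $\theta$.* Since $|e^v-1|\le1+2G(v)$, the function $g$ is Lipschitz with constant $\ell=\rho+2M/z^2$. Also $f'\ge1-\rho\ge\alpha$ almost everywhere. Let $\theta_0=\mu e^{-L/(2p+2)}$. For $|t|\le\theta_0$,
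$$
f(t+u)-t\le f(u)+\ell\theta_0\le f(u+\ell\theta_0/\alpha),
$$
so $U(t)\le U_0(\sigma-\ell\theta_0/\alpha)$. By (3.2),
$$
\mu\ell\theta_0/\alpha=(\rho\mu^2+2M/\alpha^2)\alpha^{-1}e^{-L/(2p+2)}=O(L^3)e^{-L/(2p+2)}\to0 .
$$
Thus (3.7) bounds $U(\theta)+U(-\theta)$ for $\theta\le\theta_0$.

For every real $t$, the bounds $0\le g\le M/z$, together with (3.6) and (3.2), give
$$
U(t)\le U_0(\sigma-M/z)\le\Lambda e^{|h|+M/\alpha}\le Ae^{-L+o(L)}=o(A)(\theta_0/\mu)^{p+1}. \tag{3.8}
$$
Moreover $A^{1/q}=xe^{-\alpha/(2\beta)}>0.3\mu$. For $\theta\le\mu/4$ and $q\ge p+1$, it follows that
$$
\theta^q\le(5/6)^qA\,(4\theta/\mu)^{p+1}.
$$
With (3.5), these estimates prove the lemma for $\theta\le\mu/4$.

*Step 3: $\theta>\mu/4$.* By (3.8), it suffices to bound $V$. Put $t=\theta-\mu$ and
$$
\omega(v)=\{(1-v/x)_+e^{v/x}\}^q\le1.
$$
The substitution $Z=u+\sigma-z$ gives
$$
V(\theta)=Ae^{\alpha h}\int e^{-zg(t+u)}\,\omega(u+g(t+u))\,\varphi(u+\sigma)\,du . \tag{3.9}
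$$
Since $e^{-zg}\le e^{-M}+\chi_z^\rho$, the integral is at most $e^{-M}+J(t)$, where
$$
J(t)=\int\chi_z^\rho(t+u)\,\omega(u+g(t+u))\,\varphi(u+\sigma)\,du .
$$

We claim that $\sup_tJ(t)\le K+o(1)$. If $\alpha_0=0$, then $\rho\to1$ and $\chi_z^\rho-\chi_z\to0$ uniformly, so the claim follows from $\omega\le1$.

If $\alpha_0>0$, let $\rho_0=\lim\rho$. Now $z\to\infty$, so $g\to0$ uniformly, and $\omega(v)\to e^{-(1-\rho_0)v^2/2}$ locally uniformly. Also $\chi_z^\rho(v)\le e^{-\rho_0v^2/2}+o(1)$ uniformly; for $\rho_0=0$ this is just $\chi_z\le1$. Therefore
$$
\sup_tJ(t)\le\sup_tE\,e^{-\rho_0(t+Z)^2/2-(1-\rho_0)Z^2/2}+o(1)=2^{-1/2}+o(1),
$$
which proves the claim.

Finally, $G(-v)\ge(v\wedge v^2)/3$ for $v\ge0$. For $t\le-d$, this gives
$$
J(t)\le e^{-\rho d(d\wedge z)/12}+P\{Z-\sigma>d/2\}\to0 .
$$
Inserting the two bounds on $J$ in (3.9) completes the proof. □

**Proof of Theorem 1.**

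*Separable rules.* Set $\Delta=0$ when $p=0$. Condition B implies, for $\boldsymbol\theta\in\Theta$ and $t>0$,
$$
\#\{i:|\theta_i|>t\mu\}\le(m+\Delta)t^{-p}. \tag{3.10}
$$
Integrating this bound yields
$$
\sum_i\Big(1\wedge\frac{4|\theta_i|}\mu\Big)^{p+1}\le2(p+1)4^pm . \tag{3.11}
$$
Apply $\delta_0$ to each coordinate, and use Lemma 4 with $d=c\mu$. Since $\epsilon A=\beta\Lambda$,
$$
\frac{\mathscr R^{\rm sep}}\Lambda\le\alpha K+\beta K\,\frac{\lfloor(m+\Delta)(1-c)^{-p}\rfloor}m+2(p+1)4^pe^{-M}+o(1).
$$
Letting $c\to0$ and $M\to\infty$ after $n\to\infty$ gives $\mathscr R\le\mathscr R^{\rm sep}\le(K+o(1))\Lambda$.

In all the lower bounds, take $\nu$ from Lemma 3, and let $\zeta\to0$ after $n\to\infty$. Every vector with at most $m$ entries $\pm\nu$, and all other entries zero, belongs to $\Theta$. Averaging the risk of a separable rule over the two vectors $\pm(\nu,\dots,\nu,0,\dots,0)$ with $m$ spikes gives $\mathscr R^{\rm sep}\ge(1-\epsilon)B_\nu(1,1)$. This proves (i).

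*A random number of spikes.* Draw the number of spikes from a law $\pi$ on $\{0,\dots,m\}$. Choose their locations uniformly and their values $\pm\nu$ with independent fair signs. When estimating $\theta_1$, reveal all the other means. This can only reduce the Bayes risk, and the revealed means matter only through the number of spikes among them.

That number equals $k-1$ jointly with $\theta_1=0$ with probability $\pi_{k-1}(1-(k-1)/n)$. It equals $k-1$ jointly with $\theta_1\ne0$ with probability $k\pi_k/n$. Hence
$$
\mathscr R\ge(1-\epsilon)\sum_{k=1}^mB_\nu(\pi_{k-1},\,k\pi_k/m). \tag{3.12}
$$
We apply Lemma 3 with three choices of $\pi$.

- If $m\to\infty$, take $\pi$ uniform on $\{m-j,\dots,m\}$ with $j$ fixed. The right side of (3.12) is at least $(1-o(1))\frac j{j+1}B_\nu(1,1)$. Letting $j\to\infty$ proves (ii) in this case.
- If $m$ is fixed and $\alpha_0=0$, take $\pi_{m-1}=a$ and $\pi_m=1-a$. Then $a^\alpha(1-a)^\beta\to1-a$. Letting $a\to0$ proves (ii) and (iv) in this case.
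- If $m$ is fixed and $\alpha_0>0$, take the maximizer for $\gamma_m(\alpha_0)$. This completes the proof of (iv).

*Location of the transition.* From now on $m$ is fixed and $\alpha_0>0$. The latter holds automatically in (iii), where $L/q$ is bounded. We have $L=\log n+O(1)$ and
$$
\mu^2/2-L=q(1+e^{-w}-w)+w,
$$
$$
q-\kappa L=\kappa q(\sinh w_*+w_*-\sinh w-w)+\kappa w .
$$
If $\alpha_0<1/2$, then $q\asymp\mu^2\asymp\log n$. Each right side then equals $q(w_*-w)$ times a factor between positive constants, plus $O(1)$. It follows that
$$
D_n\to\pm\infty\quad\Longleftrightarrow\quad\mu-\sqrt{2\log n}\to\pm\infty . \tag{3.13}
$$
If $\alpha_0=1/2$, then $q\gg\log n$, and both quantities in (3.13) tend to $+\infty$.

*Below the transition.* Suppose $D_n\to-\infty$. Form $m$ blocks of size $N=\lfloor n/m\rfloor$. Independently in each block, place one spike $\pm\nu$ with uniform location and sign. Put
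$$
S=N^{-1}\sum_{j=2}^Ne^{-\nu^2/2}\cosh(\nu Z_j).
$$
Integrating over the other observations in a block shows that the Bayes risk for its first coordinate is
$$
E\,B_\nu\big(S,1/(N\epsilon)\big)\ge E(S\wedge1)\,B_\nu(1,1).
$$
By (3.13) and Lemma 2, $S\to1$ in probability. Since $mN/n\to1$, this completes the proof of (ii).

*Above the transition.* Suppose $D_n\to\infty$. By (iv), only an upper bound is needed. Since $\Delta<1$, there is a fixed $c\in(0,1)$ with $|\theta|_{(m+1)}\le(1-c)\mu$ on $\Theta$. Put
$$
d=\tfrac13\min\{c\mu,\ \mu-\sqrt{2\log n}\},\qquad T=\mu-2d .
$$
This $d$ satisfies the condition of Lemma 4. Indeed, if $\alpha_0<1/2$, then $\rho$ is bounded away from zero and $d,z\to\infty$. If $\alpha_0=1/2$, then $d=c\mu/3$ eventually.

Take $h_0,\dots,h_{m-1}$ from (3.3) at $\alpha_0$. Set $h_k=H$ for $k\ge m$, where $H$ is a large constant. Define the nonseparable estimator
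$$
\hat\theta_i=\delta_{h_{k_i}}(X_i),\qquad k_i=\#\{j\ne i:|X_j|>T\}.
$$
Let $\mathcal I=\{i:|\theta_i|>\mu-d\}$, so that $|\mathcal I|\le m$. Since $k_i$ is independent of $X_i$, Lemma 4 and (3.11) bound the risk of $\hat{\boldsymbol\theta}$ by
$$
K\Lambda\,E\Big[\frac\alpha n\sum_{i=1}^ne^{-\beta h_{k_i}}+\frac\beta m\sum_{i\in\mathcal I}e^{\alpha h_{k_i}}\Big]+\Lambda\{O(e^{-M})+o(1)\}. \tag{3.14}
$$
The implied constant may depend on $H$, but not on $M$, $n$ or $\boldsymbol\theta$.

Let $\Omega$ be the event that $\{i:|X_i|>T\}$ contains $\mathcal I$ and is contained in a fixed set of $m$ indices with the largest $|\theta_i|$. By (3.10), at most $(m+1)\mu^p$ means exceed 1 in absolute value. Hence, uniformly on $\Theta$,
$$
P(\Omega^c)\le m\Phi(-d)+2(m+1)\mu^p\Phi(-c\mu/3)+2n\Phi(1-T)\to0 ,
$$
where the last term uses $T\ge\sqrt{2\log n}+d$.

On $\Omega$, let $k\le m$ be the number of indices with $|X_i|>T$. Then $k_i=k$ for all but $k$ indices. Moreover $|\mathcal I|\le k$, and $k_i=k-1$ on $\mathcal I$. By (3.3), the bracket in (3.14) is at most $\gamma_m(\alpha_0)+e^{-H/2}+o(1)$ on $\Omega$. It is bounded on $\Omega^c$. Letting $n$, then $M$, then $H$ tend to infinity proves (iii). □

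**Proof of Theorem 2.** (i) As in the proof of Lemma 1 of Zhang (2012),
$$
\frac{\partial}{\partial\theta}R(\theta,s_\tau)=q\theta^{q-1}P\{|\theta+Z|\le\tau\}\in[0,q\theta^{q-1}],\qquad\theta>0 . \tag{3.15}
$$
Let $F(\tau)=E(\tau-Z)_+^q$. The scalar risk increases from $2F(-\tau)$ at zero to $F(\tau)+F(-\tau)$ at infinity. The maximum risk over the $\ell_0$ ball is therefore
$$
\epsilon F(\tau)+(2-\epsilon)F(-\tau). \tag{3.16}
$$

Let $\sigma\to0$. The substitutions used in (3.9) and (3.6), with $g=0$, give
$$
F(b+\sigma)=Ae^{z\sigma}\int\omega(u)\varphi(u+\sigma)\,du\approx Ae^{z\sigma}\sqrt\beta,
$$
$$
2F(-b-\sigma)=\alpha\Lambda e^{-x\sigma}\int\{(1+u/z)_+e^{-u/z}\}^q\varphi(u+\sigma)\,du\approx\alpha\Lambda e^{-x\sigma}\sqrt\alpha .
$$
Both approximations follow from dominated convergence. In the second, put $u=\sqrt\alpha\,v$, so that $u/z=v\sqrt{\beta/q}$. The $q$-th power then equals $e^{-\beta v^2/2}+o(1)$ and is at most $\exp\{-v^2/(4+4|v|)\}$.

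Write $\tau=b+(h-w/2)/\mu$. Since $w=\log(\beta/\alpha)\le2\log\mu$, the approximations hold uniformly for $|h|\le\sqrt\mu$. Term by term, (3.16) then equals
$$
(1+o(1))\,(\alpha^\alpha\beta^\beta)^{1/2}\Lambda\,\{\beta e^{\alpha h}+\alpha e^{-\beta h}\}.
$$
By convexity, the expression in braces is at least 1, with equality at $h=0$. For $h>\sqrt\mu$, use monotonicity of the first term of (3.16) and $\beta e^{\alpha\sqrt\mu}\ge1$. For $h<-\sqrt\mu$, use monotonicity of the second term and $\alpha e^{\beta\sqrt\mu}\ge\mu^{-2}e^{\sqrt\mu/2}\to\infty$. This proves (i).

(ii) If $q\ll\lambda$, then $\alpha\to0$, $z\to0$ and $x\approx\lambda$. Theorem 1(ii) and part (i) give $\mathscr R\approx\mathscr R^{\rm soft}\approx\epsilon x^q$. Also
$$
x^2=\lambda^2-2(q-1)\log(x^2/q)+O(1).
$$
Hence $q\log(x/\lambda)\approx-(q/\lambda)^2\log(\lambda^2/q)$, which is (2.3).

The hard threshold at level $\lambda$ has error at most $\lambda+|Z|$, and
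$$
E(\lambda+|Z|)^q\le\lambda^qEe^{q|Z|/\lambda}\approx\lambda^q. \tag{3.17}
$$
Its risk at zero is at most $2\lambda^q\varphi(\lambda)/(\lambda-q/\lambda)=o(\epsilon\lambda^q)$. Thus $\mathscr R^{\rm hard}\le(1+o(1))\epsilon\lambda^q$.

For the converse, let $2\Phi(-\tau_0)=\epsilon$, so that $\tau_0=\lambda+o(1)$. A hard threshold at a level $\tau\le\tau_0$ has risk at least $\epsilon\tau_0^q$ at $\boldsymbol\theta=0$. If $\tau>\tau_0$, take $m$ entries equal to $\tau_0-\sqrt{\lambda/q}$. Each is estimated by zero with probability tending to one. In both cases the risk is at least $(1-o(1))\epsilon\lambda^q$. □

**Proof of Theorem 3.**

*Necessity.* Suppose that $q_n\ge c\lambda_n/\sqrt{\log\lambda_n}$ along a subsequence, with $c>0$. Take $q=c\lambda_n/\sqrt{\log\lambda_n}$ and the $\ell_0$ ball with $m=\lfloor n\eta_n\rfloor$. Then $\lambda^2=\lambda_n^2+O(1)$ and $r_{q,n}=\epsilon\lambda^q$. By (2.3), $\mathscr R/r_{q,n}\to e^{-c^2}<1$.

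*Sufficiency: the upper bound.* Take any sequence of pairs in $\mathscr C_n$. If $\eta<1/n$, every vector in the ball has all entries below 1 in absolute value. The zero estimator then has maximum risk $r_{q,n}$.

If $\eta\ge1/n$, the ball contains a vector with $\lfloor n\eta\rfloor$ entries equal to 1, so $r_{q,n}\ge\eta/2$. By (3.15) and (3.17),
$$
R(\theta,s_\lambda)\le(1+o(1))(|\theta|\wedge\lambda)^q+R(0,s_\lambda).
$$
Since $\Gamma(q+1)\le q^q\le\lambda^q$ eventually,
$$
R(0,s_\lambda)\le2\Gamma(q+1)\varphi(\lambda)/\lambda^{q+1}\le\eta/\lambda=o(r_{q,n}).
$$
Thus $\mathscr R\le(1+o(1))r_{q,n}$.

*Sufficiency: the lower bound.* Put $\bar\eta=\eta\vee(1/n)$ and $\bar\lambda=\sqrt{2\log(1/\bar\eta)}\ge\lambda_n$. Replacing $\lambda$ by $\bar\lambda$ does not change $r_{q,n}$. With $\zeta=\sqrt{\log\bar\lambda}/\bar\lambda$, the assumption on $q_n$ gives
$$
q\zeta\to0,\qquad\zeta\bar\lambda\to\infty,\qquad q\log\bar\lambda\ll\zeta\bar\lambda^2 . \tag{3.18}
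$$
Choose $\boldsymbol\theta\in\Theta\cap[0,\bar\lambda]^n$ attaining $r_{q,n}$. Call an entry large if it exceeds $1/\bar\lambda$. The number $k$ of large entries is at most $n\eta\bar\lambda^p$. With $N=\lfloor1/(\bar\eta\bar\lambda^{q+1})\rfloor$, we have $kN\le n/\bar\lambda$.

Construct a prior on $\Theta$ as follows.

1. Replace the smallest $k(N-1)$ entries by zero. This removes at most a fraction $1/\bar\lambda$ of $\sum_i\theta_i^q$.
2. Multiply each large entry by $1-\zeta$, group it with $N-1$ of these zeros, and place it uniformly in that block.
3. Give each remaining entry a fair random sign.

All choices are independent, so the Bayes risk is a sum over the blocks and the remaining coordinates.

Consider a remaining entry of size $c\le1/\bar\lambda$. Since $|a-c|^q+|a+c|^q\ge2c^q$, its Bayes risk is at least
$$
c^q\int\varphi(y-c)\wedge\varphi(y+c)\,dy=2\Phi(-c)c^q=(1-o(1))c^q .
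$$

Next consider a block whose spike has size $c\le(1-\zeta)\bar\lambda$. At the true location, the posterior odds of a spike are distributed as
$$
W=\frac{e^{c^2/2+cZ_1}}{\sum_{j=2}^Ne^{cZ_j-c^2/2}} .
$$
We have $\log N=\bar\lambda^2/2-(q+1)\log\bar\lambda+o(1)$, so (3.18) shows that Lemma 2 applies. Uniformly in $c$,
$$
\log W\le-\zeta\bar\lambda^2/2+\bar\lambda|Z_1|+(q+1)\log\bar\lambda+o_P(1).
$$
By (3.18), $W\le\bar\lambda^{-2q}$ with probability tending to one.

A Bayes estimate $a$ at that location minimizes $W|c-a|^q+|a|^q$. Comparison with $a=0$ gives $|a|\le cW^{1/q}$. The block therefore has Bayes risk at least
$$
(1-o(1))(1-\bar\lambda^{-2})^qc^q=(1-o(1))c^q.
$$
Summing these bounds and using $(1-\zeta)^q\to1$ yields $\mathscr R\ge(1-o(1))r_{q,n}$. □

**Proof of Corollary 1.** It suffices to consider sequences of exponents and to pass to subsequences. For bounded $q$, the proof of Theorem 3 shows that the ratio tends to 1.

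Let $q\to\infty$. If $m\to\infty$, Theorems 1 and 2 and Lemma 1 give
$$
\mathscr R^{\rm soft}/\mathscr R\approx(\alpha^\alpha\beta^\beta)^{1/2}/K\le\sqrt2 .
$$
The limit $\sqrt2$ is attained with $q=\lambda^{3/2}$. If $m$ is fixed, Theorem 1(iv) gives
$$
\frac{\mathscr R^{\rm soft}}{\mathscr R}\le(1+o(1))\frac{(\alpha^\alpha\beta^\beta)^{1/2}}{K\gamma_m(\alpha)}\le(1+o(1))\Big(\frac2{\alpha^\alpha\beta^\beta}\Big)^{1/2}\le2+o(1).
$$
For $m=1$ and $q\gg\log n$, Theorems 1(iii) and 2(i) show that the ratio tends to 2. □
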